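# Minimal Time for Contact-Preserving Grasping with Dual One-Link Flexible Arms

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Force controllers for dual one-link flexible arms are designed as though the tips were attached to the object, although a tip can only push. This article asks how fast the grip can be tightened from a small preload $\varepsilon$ to a force $F$ when both contact forces must stay nonnegative. The setting is the linear, undamped Euler–Bernoulli model with rigid contact and positive tip masses. With root torques alone, no grasp can be started from zero preload. As $\varepsilon\to0$, the minimal time is comparable to an explicit function of the gaps between the real zeros of the two arms, for any torque and force limits that strictly admit the target grasp. This function is asymptotically exact whenever it grows faster than $\log L$, where $L=\log(F/\varepsilon)$. The time is asymptotic to an explicit multiple of $L$ for identical arms, and of $(\log L)^2$ for almost every value of a parameter $\kappa$ that compares the arms. Rational $\kappa\ne1$ gives the order $L/(\log L)^2$ or $\log L$, according to a congruence modulo 4. If a third actuator acts on the object, a finite-time grasp from zero preload is possible exactly when a condensation index of the zeros is finite.**

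## I. Introduction

Light, compliant arms use little power and can hold delicate objects without crushing them. A standard model of such a gripper has two beams, each driven at its root, whose tips press on the object from opposite sides.

Endo, Matsuno and Kawasaki [1] stabilized a desired grasp for two Euler–Bernoulli arms. Timoshenko arms and orientation control were treated in [2], [3]. Hejrati [4] added a force on the object, uncertainties and input constraints, with the aim of grasping fragile objects safely. These works impose contact as an equality constraint. This describes a grasp only while both contact forces are compressive, so it is natural to ask whether they can be kept compressive, and at what cost in time.

For one arm pressing on a wall, right-half-plane zeros are known to limit force control [5]. A real positive zero of a scalar plant forces undershoot. The resulting settling-time limits for one or two such zeros are given in [6], [7], and [8] is a recent account of monotonic tracking. In multivariable plants such zeros need not cause undershoot [9]. This matters here: when the object is free to move, a zero of one arm only prescribes a positive ratio between the transforms of the two forces. Unless the arms share a zero, any finite number of these conditions can be met by positive measures (Lemma 7).

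We show that infinitely many of them cannot. The ratio must alternate above and below one, and log-convexity of Laplace transforms makes each alternation cost a time inversely proportional to the gap between the two zeros. These times have a divergent sum. Positive minimal times under sign constraints are known for the heat equation [10], but we know of no earlier result of the present kind. The contributions are as follows.

1) With root torques alone, a grasp from zero preload always requires a tensile force (Theorem 1).

2) For small preload, the minimal tightening time under torque and force limits is bounded above and below by one explicit function (Theorems 2 and 3). This gives its order for all positive parameters, and its exact asymptotics for almost all (Theorem 5).

3) We determine exactly when the third input of [4] permits a grasp from zero preload (Theorem 4).

The constructions use flatness with Gevrey functions [11], [12], input shaping [13], stable inversion [14] and quasi-static transfers [15]. The use of a condensation index comes from parabolic controllability [16]. When the arms share a zero, our lower bound is the classical undershoot argument.

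## II. Dynamic Equations & Preliminaries

Let $v_i=x\theta_i-w_i$ be the absolute displacement of arm $i=1,2$, where $w_i$ is its deflection. With the notation of Table I, the model of [4] is

$$\rho_i\ddot v_i+EI_i\,v_{i,xxxx}=0,\tag{1}$$
$$v_i(0,t)=v_{i,xx}(l,t)=0,\qquad v_i(l,t)=y(t),\tag{2}$$
$$J_i\ddot\theta_i-EI_i\,v_{i,xx}(0,t)=\tau_i,\qquad\theta_i=v_{i,x}(0,t),\tag{3}$$
$$m_i\ddot y-EI_i\,v_{i,xxx}(l,t)=(-1)^if_i,\tag{4}$$
$$M\ddot y=f_1-f_2+u.\tag{5}$$

Table I. Parameters and variables

| Symbol | Description |
|---|---|
| $l,\ \rho_i,\ EI_i$ | Length, linear density, flexural rigidity |
| $J_i,\ m_i,\ M$ | Hub inertia, tip mass, object mass |
| $\theta_i,\ y$ | Hub angle, object displacement |
| $\tau_i,\ u$ | Root torque, force applied to the object |
| $f_i$ | Contact force, positive in compression |

The additive uncertainties of [4] are counted as part of $\tau_i$ and $u$. A *trajectory* has $v_i\in C(H^2)\cap C^1(L^2)$, $\theta_i,y\in C^1$, and locally integrable $f_i,\tau_i,u$. It satisfies $v_i(0,t)=0$, $v_i(l,t)=y$, (5), and

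$$\frac{d^2}{dt^2}\Big[\rho_i\!\int_0^l\!v_i\varphi+J_i\theta_i\varphi'(0)+m_iy\varphi(l)\Big]+EI_i\!\int_0^l\!v_{i,xx}\varphi''=\tau_i\varphi'(0)+(-1)^if_i\varphi(l)\tag{6}$$

for all $\varphi\in H^2$ with $\varphi(0)=0$. Let $G(F,y_0)$ be the equilibrium with $f_1=f_2=F$, $y=y_0$ and $u=0$. Its torques are $\pm lF$.

*Assumption 1*: All physical parameters are positive. A target $G(F,y^d)$ and limits satisfying $0<F<f_{\max}$ and $lF<\tau_{\max}$ are fixed.

A trajectory is *safe* if

$$0\le f_i\le f_{\max},\qquad|\tau_i|\le\tau_{\max}.\tag{7}$$

Let $T^*(\varepsilon)$ be the infimum of the durations of safe trajectories with $u=0$ from $G(\varepsilon,0)$ to $G(F,y^d)$. Put $L=\log(F/\varepsilon)$.

Positive constants $c,C$ depend only on the fixed data, and $c_\eta,C_\eta$ also depend on $\eta$. We write $\asymp$ for equality up to such constants, and $\hat h(s)=\int e^{-st}h(t)\,dt$.

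Set $\Omega_i=l^{-2}(EI_i/\rho_i)^{1/2}$ and $\kappa=(\Omega_2/\Omega_1)^{1/2}$. The positive roots of $\tan\beta+\tanh\beta=0$ are

$$\beta_n=(n-\tfrac14)\pi+\xi_n,\qquad\xi_n=\arctan e^{-2\beta_n},\qquad n\ge1.\tag{8}$$

The *zeros of arm $i$* are $Z_i=\{2\Omega_i\beta_n^2\}$. Merge the two sets as $z_1\le z_2\le\cdots$, listing a common zero once for each arm, and put $z_0=0$.

Gap $j$ is $[z_{j-1},z_j]$, and its length is $\gamma_j$. It is *mixed* if its endpoints belong to different arms, and *pure* otherwise. Since $\beta_{n+1}-\beta_n\asymp1$,

$$z_j\asymp j^2,\qquad\gamma_j\le Cj,\qquad z_k-z_j\ge ck(k-j)\quad(k\ge j+2).\tag{9}$$

For the same reason, pure gaps have $\gamma_j\ge cj$, and runs of consecutive pure gaps have bounded length. In particular, $\sum_{\rm mixed}1/\gamma_j=\infty$.

With the convention $1/0=\infty$, define

$$d=\log\Big[\Big(1+\frac M{m_1}\Big)\Big(1+\frac M{m_2}\Big)\Big],\qquad T_n=\sum_{j\le n}\frac d{\gamma_j},\qquad L_n=\sum_{j\le n}\frac{d\,z_j}{\gamma_j}.\tag{10}$$

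Let $N=N(L)$ satisfy $L_N\le L<L_{N+1}$. The function that governs the minimal time is

$$\mathcal T(L)=T_N+\frac{L-L_N}{z_{N+1}}.\tag{11}$$

It has the form

$$\mathcal T(L)=\sum_{j\le N+1}t_j,\qquad0\le t_j\le\frac d{\gamma_j},\qquad\sum_{j\le N+1}z_jt_j=L.\tag{12}$$

Thus it is the time taken to grow from $\varepsilon$ to $F$ by spending time $t_j$ at exponential rate $z_j$. By (9), $L_N\ge cN^2$ and $T_N\ge c\log(N+1)$. Hence, for $L\ge2$,

$$N\le C\sqrt L,\qquad L/z_{N+1}\le\mathcal T(L)\le L/z_1,\qquad\mathcal T(L)\ge c\log L.\tag{13}$$

For arm $i$, the functions

$$K_j(x)=\sum_{n\ge0}\Big(-\frac{\rho_is^2}{EI_i}\Big)^n\frac{x^{4n+j}}{(4n+j)!},\qquad j=0,\dots,3,$$

solve $\rho_is^2K+EI_iK''''=0$. Put $B_i(s)=K_1(l)/l$ and

$$V_i=K_1(l)K_2(x)-K_0(l)K_3(x),\qquad W_i=\frac{K_1(l)K_3(l-x)-K_3(l)K_1(l-x)}{l\,EI_i}.$$

Then $V_i(0)=V_i'(0)=V_i''(l)=0$ and $W_i(0)=W_i(l)=W_i''(l)=0$. Also $-EI_iW_i'''(l)=B_i$.

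*Lemma 1*: We have $B_i(s)=\prod_{z\in Z_i}(1-s^2/z^2)$, and $K_0(l)\ne0$ at the zeros of $B_i$. For real $\sigma,\omega$ and $z\in Z_i$,

$$|B_i(\sigma+\mathrm i\omega)|\ge|B_i(\sigma)|\ge c\,\mathrm{dist}(|\sigma|,Z_i),\qquad|B_i'(\pm z)|\ge c.\tag{14}$$

*Proof.* For $s=2\Omega_i\beta^2$,

$$K_0(l)=\cosh\beta\cos\beta,\qquad2\beta B_i=\sinh\beta\cos\beta+\cosh\beta\sin\beta.$$

The last expression is the characteristic determinant of the positive self-adjoint problem $X''''=\beta^4X$, $X(0)=X'(0)=X'(1)=X'''(1)=0$. So $B_i=0$ forces $\beta^4>0$, and the zeros are $\pm Z_i$. They are simple, because the $\beta$-derivative of that expression is $2K_0(l)$ and $\cos\beta_n\neq0$.

Hadamard's theorem gives the product, which gives the first inequality. Next, $\tanh\beta\cos\beta+\sin\beta$ is $C^1$-close to $\sqrt2\sin(\beta+\pi/4)$ for large $\beta$. Its modulus is therefore at least $c\,\mathrm{dist}(\beta,\{\beta_n\})$ for $\beta\ge1$. Since $\cosh\beta\ge c\beta^2$, the remaining bounds follow. ∎

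Define $D_i(s)=V_i(l)$, $D=D_1D_2$ and

$$H_i=m_is^2-\frac{EI_iV_i'''(l)}{D_i},\quad Q_i=DH_i,\quad\Delta=Q_1+Q_2+Ms^2D,\quad R_i=1+\frac{Ms^2}{H_i}.\tag{15}$$

The functions $D,Q_i,\Delta$ are even and entire.

*Lemma 2*: $D$, $Q_i$ and $\Delta$ are positive at $0$. Each of $D$ and $\Delta$ is a constant times a product $\prod(1+s^2/\omega_k^2)$ with $\omega_k>0$ and $\sum1/\omega_k<\infty$. For $s\ge z_1$,

$$m_is^2\le H_i\le Cs^2,\qquad1+c\le R_i\le1+\frac M{m_i}=\lim_{s\to\infty}R_i.\tag{16}$$

*Proof.* Lemma 1 shows that $V_i\not\equiv0$ for every $s$. Integration by parts gives

$$(D_iH_i)\overline{D_i}=s^2\Big(m_i|D_i|^2+\rho_i\!\int|V_i|^2\Big)+EI_i\!\int|V_i''|^2.\tag{17}$$

If $s^2\notin(-\infty,0)$, the right side is nonzero, so $D_i\ne0$. Then $H_i$ and $\Delta/D$ have the form $as^2+b$ with $a,b>0$, and are nonzero too. Both $D$ and $\Delta$ have order at most $1/2$, so Hadamard's theorem gives the products.

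For real $s$, $H_i$ is the minimum of $s^2(m_i+\rho_i\int\varphi^2)+EI_i\int\varphi''^2$ subject to $\varphi(0)=\varphi'(0)=0$ and $\varphi(l)=1$. Indeed, $V_i/D_i$ satisfies the Euler equation and the natural boundary condition. Since $\int\varphi^2$ can be made arbitrarily small, (16) follows. ∎

*Lemma 3*: Let a trajectory on $[0,T]$ start at $G(0,0)$, and take transforms over $[0,T]$. For $z\in Z_i$,

$$(-1)^i\hat f_i(z)=H_i(z)\hat y(z)+O(ze^{-zT}).\tag{18}$$

If $u=0$, then also

$$\hat f_{3-i}(z)=R_i(z)\hat f_i(z)+O(ze^{-zT}).\tag{19}$$

The implied constants are at most $C$ times the norm of the state at time $T$.

*Proof.* At $s=z$, the function $\varphi=V_i/D_i$ is a multiple of $K_3$, so it also satisfies $\varphi''(0)=0$. By (16) and (17), $\|\varphi\|_{L^2}\le C$. Put $P=\rho_i\int v_i\varphi+m_iy$. Two integrations by parts in (6) give

$$\ddot P-z^2P=(-1)^if_i-H_i(z)y.$$

The transform of the left side is $e^{-zT}(\dot P(T)+zP(T))$, which proves (18). For $u=0$, (5) gives $Mz^2\hat y=\hat f_1-\hat f_2+O(ze^{-zT})$. Eliminating $\hat y$ gives (19). ∎

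*Lemma 4*: Let $g_1,g_2$ be transforms of nonzero, nonnegative functions on $[0,\infty)$, finite for $s>0$. Suppose that $A_i=T'+g_i'/g_i\ge0$ on $[z_1,\infty)$ for a constant $T'$. Let $I_1,\dots,I_n\subset[z_1,\infty)$ be successive intervals with disjoint interiors. Suppose the mean slopes of $\log(g_2/g_1)$ on them alternate in sign and have moduli $w_1,\dots,w_n$. Then, from the right endpoint of $I_n$ onward,

$$w_1+\dots+w_{n-1}\le A_i\le T',\qquad i=1,2.$$

*Proof.* Each $g_i$ is decreasing and log-convex, so $A_i$ is nondecreasing and at most $T'$. The derivative of $\log(g_2/g_1)$ is $A_2-A_1$. Choose $s_k\in I_k$ where it equals the mean slope. The larger of $A_1,A_2$ at $s_k$ is the smaller at $s_{k+1}$. Hence $\min_iA_i(s_{k+1})\ge\min_iA_i(s_k)+w_k$. ∎

To construct trajectories, let $\mathcal G$ be the Gevrey class of functions for which

$$\|h\|_r=\sup_k\frac{\|h^{(k)}\|_\infty}{r^kk!^{3/2}}$$

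is finite for some $r$. It contains probability densities with arbitrarily small support. Fix a nondecreasing $\chi\in\mathcal G$ equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. Leibniz's rule gives $\|\chi h\|_{2r}\le\|\chi\|_r\|h\|_r$. If $p\in\mathcal G$ is supported in $[t',t'']$, repeated integration by parts gives

$$|\hat p(s)|\le C_pe^{-c_p|s|^{2/3}}\max\big(e^{-t'\operatorname{Re}s},e^{-t''\operatorname{Re}s}\big).\tag{20}$$

Each entire function $\Pi$ above is bounded by $Ce^{C|s|^{1/2}}$, so its $k$th Taylor coefficient is at most $C^{k+1}/k!^2$. Hence $\Pi(\partial_t)$ is a local operator on $\mathcal G$, with $\|\Pi(\partial_t)h\|_{3r}\le C_r\|h\|_r$. Products of such functions correspond to compositions. We abbreviate $\Pi(\partial_t)h$ to $\Pi h$.

These bounds are uniform in $x$ for $V_i,W_i$ and their $x$-derivatives. So any $a_0,a_1,a_2\in\mathcal G$ define a smooth trajectory

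$$\begin{gathered}v_i=V_iD_{3-i}a_0+(-1)^iW_ia_i,\qquad y=Da_0,\\ f_i=B_ia_i+(-1)^iQ_ia_0,\qquad u=\Delta a_0-B_1a_1+B_2a_2,\end{gathered}\tag{21}$$

with $\tau_i$ given by (3). We obtain $u=0$ by taking

$$a_0=B_1h_1-B_2h_2,\qquad a_i=\Delta h_i,\qquad h_1,h_2\in\mathcal G.\tag{22}$$

Constant $h_1,h_2$ give the equilibrium with force $Q_2(0)h_1+Q_1(0)h_2$ and position $D(0)(h_1-h_2)$. Every $G(F,y_0)$ arises in this way.

*Lemma 5*: For compactly supported $p\in\mathcal G$, put

$$h(t)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=z_1/2}\frac{\hat p(s)e^{st}}{sB_i(s)}\,ds.$$

Then $h\in\mathcal G$ and $B_ih=\int_{-\infty}^tp$. Let $\sigma\notin\{0\}\cup\pm Z_i$ be real. Suppose that $\hat p$ vanishes at the zeros of $B_i$ between $0$ and $\sigma$, and that $|\hat p|\le Ye^{-c_0|s|^{2/3}}$ on $\operatorname{Re}s=\sigma$. Then

$$\big|\partial_t^k\big(h-\mathbf 1_{\sigma<0}\,\hat p(0)\big)\big|\le\frac{Cr^kk!^{3/2}\,Ye^{\sigma t}}{|\sigma|\,\mathrm{dist}(|\sigma|,Z_i)},\tag{23}$$

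where $C,r$ depend only on $c_0$ and the fixed data. If $\hat p$ vanishes on all of $\pm Z_i$, then $h$ is zero before the support of $p$ and constant after it.

*Proof.* By (14) and (20), we may apply $B_i$ under the integral and move the line to $\operatorname{Re}s=\sigma$. The only possible residue is $\hat p(0)$, at the origin. Now use $\int|s|^ke^{-c_0|s|^{2/3}}|ds|\le Cr^kk!^{3/2}$ to get (23). Taking $\sigma=\pm z_1/2$ shows $h\in\mathcal G$. For the last claim, let $\sigma\to\pm\infty$ away from the zeros and use (20). ∎

*Lemma 6*: If $0<F_1\le F$ and $|y_1|\le l$, then $G(F_1,y_1)$ can be steered safely to $G(F,y^d)$, with $u=0$, in time $C(1+\log(F/F_1))$.

*Proof.* In (22), join two constant pairs by $h^0+(h^1-h^0)\chi(t/T)$, with $T\ge1$. Forces and torques differ from their static values by at most $C|h^1-h^0|/T^2$. To go from force $F'$ to $\min(2F',F)$ at a fixed position requires $|h^1-h^0|\le CF'$. One fixed large $T$ therefore makes every such step safe. A last slow step at force $F$ corrects the position. ∎

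## III. Controller Designing & Minimal-Time Analysis

We first show that a preload is necessary. We then construct fast safe trajectories, prove a matching lower bound, and examine the third input.

### A. Loss of Contact

**Theorem 1.** Suppose that $u=0$, or that $\kappa=1$ and $u$ is arbitrary. If a trajectory on $[0,T]$ starts at $G(0,0)$ and $f_1,f_2\ge0$, then $f_1=f_2=0$ almost everywhere.

**Proof.** Put $g_i=\hat f_i$. If the conclusion fails, then $g_1+g_2\ge c'e^{-st'}$ for some $c'>0$ and $t'<T$. The errors in Lemma 3 are then $o(g_1+g_2)$ as $z\to\infty$.

If $\kappa=1$, every zero is common. Eliminating $\hat y$ from (18) and using (16) gives $g_1+g_2=O(ze^{-zT})$, a contradiction.

If $u=0$, (19) shows that neither $g_i$ vanishes identically. By (16), $\log(g_2/g_1)\ge c$ at all large points of $Z_1$, and $\log(g_2/g_1)\le-c$ at all large points of $Z_2$. So there is no large common zero. Lemma 4, with $T'=T$, now bounds the tail of $\sum_{\rm mixed}2c/\gamma_j$ by $T$. This series diverges, a contradiction. ∎

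Since $T$ is arbitrary, tension is needed as soon as any force appears. By linearity and time reversal, under the same hypotheses a static grasp cannot be reached from below in finite time without overshoot.

### B. Root Torque Design

The main tool is a converse to Lemma 4 with the same leading constant.

*Lemma 7*: Let $0<\eta<1$ and $\gamma_1,\dots,\gamma_N>0$. Let $r_0=0$, $|r_k|\le d$ and $|r_k-r_{k-1}|\le d$ for $1\le k\le N$. There are numbers

$$0<\ell_j\le(1+\eta)d/\gamma_j+C_\eta/j$$

and probability measures $\mu_1,\mu_2$ of mean zero, supported in $[-S,\eta S]$ with $S=\sum_{j\le N}\ell_j$, such that

$$\frac{\hat\mu_2(z_k)}{\hat\mu_1(z_k)}=e^{r_k}\quad(k\le N),\qquad\hat\mu_i(\sigma)\le C_\eta^N\exp\sum_{j\le N}\ell_j(\sigma-z_{j-1})_+\quad(\sigma\ge0).\tag{24}$$

*Proof.* A large $A$ and a small $\vartheta$, both independent of $N$, are fixed below. Call gap $j$ *short* if $\gamma_j<\vartheta j$, and *long* otherwise. By (9), for small $\vartheta$ the first gap is long and no two short gaps are adjacent.

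Put $\lambda=(1+\eta)d$. Take $\ell_j=\lambda/\gamma_j$ for short gaps and $\ell_j=A/\gamma_j$ for long ones. Let $\bar z_j$ be the midpoint of gap $j$, and define

$$X_j(s)=e^{-\ell_j\bar z_j}\big(e^{\ell_js}+\eta^{-1}e^{-\eta\ell_js}\big),\qquad\psi(X,b)=\log\frac{1+e^{b/2}X}{1+e^{-b/2}X}.$$

For $s\ge0$ we have $1\le X_j(s)e^{-\ell_j(s-\bar z_j)}\le1+\eta^{-1}e^{-\ell_js}$. Therefore

$$\big|\psi(X_j(s),b)-b\,\mathbf 1_{s>\bar z_j}\big|\le(1+\eta^{-1})e^{|b|/2}e^{-\ell_j|s-\bar z_j|}.\tag{25}$$

For $\alpha\in\mathbb R^{N+1}$, put $b_j=\alpha_j-\alpha_{j-1}$ and

$$\Psi(s)=\alpha_0+\sum_{j\le N}\psi(X_j(s),b_j).$$

We seek $\alpha$ with $\Psi(z_k)=r_k$ for all $k\le N$.

Given $r'$ with $\max_k|r_k'-r_k|\le\eta d/4$, choose $\alpha$ as follows. If $z_k$ is not an endpoint of a short gap, set $\alpha_k=r_k'$. For a short gap $j$, solve

$$\alpha_{j-1}+\psi(e^{-\lambda/2},b_j)=r'_{j-1},\qquad\alpha_{j-1}+\psi(e^{\lambda/2},b_j)=r'_j.$$

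The difference of the left sides is

$$2\log\frac{\cosh((b_j+\lambda)/4)}{\cosh((b_j-\lambda)/4)},$$

which increases from $-\lambda$ to $\lambda$. Also $|r_j'-r'_{j-1}|\le(1+\eta/2)d<\lambda$. So $\alpha$ is unique and continuous in $r'$, and $\max|\alpha_k|\le C_\eta$ independently of $A,\vartheta,N$.

We now estimate $\Psi(z_k)-r_k'$. By (9), $|z_k-\bar z_j|\ge cj(1+|j-k|)$ for $k\notin\{j-1,j\}$. There are three kinds of contribution.

- A long gap contributes at most $C_\eta e^{-cA(1+|j-k|)}$, by (25).
- A short gap without $z_k$ as an endpoint contributes at most $C_\eta e^{-c(1+|j-k|)/\vartheta}$, by (25).
- A short gap with endpoint $z_k$ contributes at most $\eta^{-1}e^{-\ell_jz_k}\le\eta^{-1}e^{-c/\vartheta}$, because $|\partial\psi/\partial\log X|\le1$.

Fix $A$ and $\vartheta$ so that the total is at most $\eta d/4$. Then $r'\mapsto\big(r_k+r_k'-\Psi(z_k)\big)_k$ maps the cube continuously into itself. Brouwer's theorem gives a point with $\Psi(z_k)=r_k$.

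Let $\mu_i$ be the convolution over $j$ of the measures

$$\delta_0+e^{(-1)^ib_j/2-\ell_j\bar z_j}\big(\delta_{-\ell_j}+\eta^{-1}\delta_{\eta\ell_j}\big),$$

normalized to mass one. Each factor has mean zero and mass at least one. Since $\Psi(0)=0$, we have $\hat\mu_2/\hat\mu_1=e^\Psi$. The bound on $X_j$ gives the rest of (24). ∎

**Theorem 2.** Under Assumption 1, for every $\eta\in(0,1)$ and $L\ge2$,

$$T^*(\varepsilon)\le(1+\eta)\mathcal T(L)+C_\eta\log L.\tag{26}$$

**Proof.**

*Step 1: A smoothing kernel.* Write $D\Delta=D(0)\Delta(0)\prod(1+s^2/\omega_k^2)$. On $[-\pi/\omega_k,\pi/\omega_k]$, consider the uniform density and the density $\omega_k(1+\cos\omega_kt)/2\pi$. The transform of the first is $1+s^2/\omega_k^2$ times that of the second.

Since $\sum1/\omega_k<\infty$, both infinite convolutions over $k$ are compactly supported probability measures. Convolve the second with a compactly supported density in $\mathcal G$, and divide by $D(0)\Delta(0)$. This gives a fixed $\Gamma\in\mathcal G$, supported in some $[-t_0,t_0]$, such that $\Theta=D\Delta\Gamma$ is a probability density.

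*Step 2: A trajectory on the whole line.* Take $N=N(L)$. For $1\le k\le N$, let $r_k$ be $\log R_1(z_k)$ or $-\log R_2(z_k)$, according to the arm of $z_k$. By (16), Lemma 7 applies.

The measures $\mu_1,\mu_2$ have equal mass and mean. So $M\nu''=\mu_1-\mu_2$ has a solution supported in $[-S,S]$, with $|\nu|\le CS$. Put

$$p_i=\mu_i*D\Gamma-(-1)^i\,\nu*Q_i\Gamma,\qquad\text{so that}\qquad\hat p_i=\frac{Q_i\hat\Gamma}{Ms^2}\big(R_i\hat\mu_i-\hat\mu_{3-i}\big).\tag{27}$$

Thus $\hat p_i$ vanishes on $Z_i\cap(0,z_{N+1})$. Obtain $h_i$ from $p_i$ by Lemma 5, and use (21), (22). Then

$$\dot a_0=p_1-p_2=\nu*\Delta\Gamma,\qquad\dot f_i=\Delta p_i+(-1)^iQ_i\dot a_0=\mu_i*\Theta.$$

Both forces increase from $0$ to $1$, and they equal $1$ for $t\ge\eta S+t_0$.

*Step 3: Truncation.* By (20) and (27), estimate (23) holds for every $\sigma\in(-z_1,z_{N+1})$ outside $\{0\}\cup Z_i$, with a fixed $r$ and with

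$$Y=C(1+\sigma^{-2})e^{t_0|\sigma|}\big(\hat\mu_1(\sigma)+\hat\mu_2(\sigma)\big).$$

Taking $\sigma=\pm\min(z_1/2,\,1/(1+S))$ and using $|\hat p_i(0)|\le C(1+S)^2$ gives $\|h_i\|_r\le C(1+S)^3$. Replace $h_i$ by

$$h_i-\chi(t_--t)\,h_i-\chi(t-t_+)\big(h_i-\hat p_i(0)\big),\tag{28}$$

which is constant on each side of $[t_--1,t_++1]$.

For the right cutoff, use $\sigma=-z_1/2$ and $t_+=\eta S+C$, with $C\ge t_0$ large. The last term of (28) then changes the forces by at most $1$, and only where they equal $1$.

For the left cutoff, note that $[z_{N+1}/(1+\eta),z_{N+1}]$ has length at least $c_\eta(N+1)^2$ and contains at most $N+2$ zeros. Choose $\sigma$ in it at distance at least $c_\eta$ from all zeros, and put

$$t_-=-\frac1\sigma\Big[L+\sum_{j\le N}\ell_j(\sigma-z_{j-1})_+\Big]-C_\eta.$$

Since $N\le C\sigma$, estimates (23) and (24) show that, for large $C_\eta$, the middle term of (28) changes the forces by at most $e^{-L}$.

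Multiply the truncated trajectory by $F_1=c_1F/(1+S)^3$ and add $G(\varepsilon,0)$. The forces are nonnegative because $F_1e^{-L}\le\varepsilon$. The scaled trajectory has forces, torques and displacement at most $Cc_1$. As $\varepsilon\le F/2$, a small fixed $c_1$ makes the sum safe, with final state $G(\varepsilon+F_1,y_1)$, $\varepsilon+F_1\le F$ and $|y_1|\le l$. Lemma 6 completes the transfer in time $C\log(2+S)$.

*Step 4: Duration.* Use $(1-z_{j-1}/\sigma)_+\le1-z_j/z_{N+1}+\gamma_j/z_{N+1}$ and the bound on $\ell_j$. This gives

$$|t_-|\le(1+\eta)\Big[\frac L{z_{N+1}}+\sum_{j\le N}\frac d{\gamma_j}\Big(1-\frac{z_j}{z_{N+1}}\Big)\Big]+C_\eta\log(N+2).$$

The bracket equals $\mathcal T(L)$. Also $S\le(1+\eta)\mathcal T(L)+C_\eta\log(N+2)$. By (13), the total time is at most $(1+3\eta)\mathcal T(L)+C_\eta\log L$. Replacing $\eta$ by $\eta/3$ proves (26). ∎

### C. Convergence-Time Analysis

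The lower bound needs neither torque limits nor exact arrival. It therefore also restricts the settling time of feedback controllers.

**Theorem 3.** Let $L\ge2$. Let a trajectory on $[0,\infty)$ with bounded state and $u=0$ start at $G(\varepsilon,0)$. Suppose that $f_i\ge0$ throughout and that $F/2\le f_i\le2F$ for $t\ge T$. Then, for every $\eta\in(0,1)$,

$$T\ge(1-\eta)\mathcal T(L)-C_\eta\log L,\qquad T\ge c\log L-C.\tag{29}$$

If the arms share a zero $z_*$, then $T\ge(L-\log2)/z_*$, even for arbitrary $u$.

Consequently, under Assumption 1 and as $\varepsilon\to0$,

$$T^*(\varepsilon)\asymp\mathcal T(L),\qquad\text{and}\qquad T^*(\varepsilon)\sim\mathcal T(L)\ \text{ if }\ \mathcal T(L)/\log L\to\infty.$$

**Proof.**

*Step 1: The conditions at the zeros.* Put $g_i=\hat f_i$ and $T'=T+4/z_1$. Then

$$sg_i(s)\ge\tfrac12Fe^{-sT},\qquad-g_i'\le Tg_i+2Fe^{-sT}/s^2.$$

Hence $A_i=T'+g_i'/g_i\ge0$ on $[z_1,\infty)$. Subtract $G(\varepsilon,0)$ and let the horizon in Lemma 3 tend to infinity. Then (18) and (19) hold without error, with $g_i-\varepsilon/z$ in place of $\hat f_i$.

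At a common zero, (18) gives $\sum_i(g_i-\varepsilon/z_*)/H_i=0$. So $z_*g_i(z_*)\le\varepsilon$ for some $i$, which yields the stated bound. For the least common zero, $\mathcal T(L)\le L/z_*+C$, and (29) follows.

Assume from now on that there is no common zero, and let $\eta\le1/4$. If $z\in Z_i$ and $zg_i(z)\ge\varepsilon/\eta$, then (19) gives

$$g_{3-i}(z)/g_i(z)\ge1+(1-\eta)(R_i-1)\ge R_i^{1-\eta}.\tag{30}$$

If $z_1g_i(z_1)\le\varepsilon/\eta$ for some $i$, then $T\ge L/z_1-C_\eta$, and (13) gives (29). Otherwise, let $\sigma\le\infty$ be the first $s>z_1$ with $\min_isg_i(s)=\varepsilon/\eta$.

*Step 2: Counting alternations.* Let $\mathcal J$ be the set of mixed gaps with index $j\ge j_\eta$. By (9) and (16), we can choose $j_\eta$ so that two properties hold for each $j\in\mathcal J$. First, if gap $j$ lies in $[z_1,\sigma]$, then (30) forces $\log(g_2/g_1)$ to change by at least $(1-2\eta)d$ across it. Second, the next mixed gap ends before $(1+\eta)z_j$.

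Successive mixed gaps give changes of opposite signs. Lemma 4 therefore yields, for $z_1\le s\le\sigma$,

$$T'\ge A_i(s)\ge(1-2\eta)\sum_{j\in\mathcal J,\ (1+\eta)z_j\le s}\frac d{\gamma_j}.\tag{31}$$

In particular, $\sigma<\infty$. For the index $i$ with $\sigma g_i(\sigma)=\varepsilon/\eta$,

$$L-z_1T-C_\eta\le\log\frac{g_i(z_1)}{g_i(\sigma)}=\int_{z_1}^\sigma(T'-A_i)\,ds.$$

Insert (31), divide by $\sigma$, and put $\sigma'=\sigma/(1+\eta)$. We obtain

$$T+C_\eta\ge(1-2\eta)\Big[\frac L{\sigma'}+\sum_{j\in\mathcal J}\frac d{\gamma_j}\Big(1-\frac{z_j}{\sigma'}\Big)_+\Big].\tag{32}$$

In (12), write $t_j=t_jz_j/\sigma'+t_j(1-z_j/\sigma')$. This shows that the bracket is at least the sum of the $t_j$ with $j\in\mathcal J$. The other $t_j$ come from pure gaps or from $j<j_\eta$, and by (13) they total at most $C_\eta\log L$. After renaming $\eta$, this is the first bound in (29).

For $\eta=1/4$, (31) and (32) give $T+C\ge c\max(\log\sigma,\,L/\sigma)$, which implies the second bound.

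A transfer extended by its final equilibrium satisfies the hypotheses. The last assertions therefore follow from (13), (26) and (29). ∎

### D. Control with the Force on the Object

Put $\Lambda=\infty$ if the arms share a zero. Otherwise put

$$\Lambda=\limsup_{j\to\infty}\frac{\log(1/\gamma_j)}{z_j}\in[0,\infty].$$

**Theorem 4.** Allow arbitrary $\tau_i$ and $u$, and require only $f_i\ge0$. The infimum of the transfer times from $G(0,0)$ to $G(F,0)$ equals $\Lambda$. Under Assumption 1, (7) and any bound $|u|\le u_{\max}$ with $u_{\max}>0$, a finite-time transfer exists if and only if $\Lambda<\infty$.

**Proof.** Extend a transfer of duration $T$ by its final equilibrium. Then $\hat f_i(z)\ge Fe^{-zT}/z$. By (16) and (18),

$$(-1)^i\hat y(z)\ge ce^{-zT}/z^3,\qquad z\in Z_i.$$

So there is no common zero. Since $\hat y'$ is bounded on $[0,\infty)$, the quantity $\gamma_jz_j^3e^{z_jT}$ is bounded away from zero on mixed gaps. Pure gaps have $\gamma_j\ge cj$. Hence $T\ge\Lambda$.

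Conversely, let $\Lambda<\infty$ and $\eta>0$. Take a probability density $g\in\mathcal G$ supported in $[-\eta,\eta]$. For $\Pi\in\{B_1,B_2,B_1B_2\}$ and a zero $\zeta$ of $\Pi$, define $E^\Pi_\zeta$ by

$$\hat E_\zeta^\Pi(s)=\frac{\Pi(s)\hat g(s)}{(s-\zeta)\Pi'(\zeta)}.$$

This transform equals $\hat g(\zeta)$ at $\zeta$ and vanishes at the other zeros of $\Pi$. The function solves $\dot E-\zeta E=\Pi g/\Pi'(\zeta)$ and is supported in $[-\eta,\eta]$. Integrating in the direction in which the exponential decays gives $\|E_\zeta^\Pi\|_r\le C_\eta/|\Pi'(\zeta)|$, with $r$ independent of $\zeta$. By (14),

$$|B_i'(\zeta)|\ge c,\qquad|(B_1B_2)'(\zeta)|\ge c_\eta e^{-(\Lambda+\eta)|\zeta|}.$$

For $\zeta\in\pm Z_i$, put $\alpha_\zeta=(-1)^iF/(\zeta Q_i(\zeta))$. These numbers are bounded, by Lemma 2. For large $\sigma$, define

$$a_0(t)=\sum_{\zeta>0}\alpha_\zeta e^{-(\Lambda+2\eta)\zeta}E_\zeta^{B_1B_2}(t+\Lambda+2\eta)+\sum_{-\sigma\le\zeta<0}\alpha_\zeta E_\zeta^{B_1B_2}(t),$$

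$$f_i(t)=F\int_{-\infty}^tg-\sum_{\zeta\in-Z_i,\ \zeta<-\sigma}\frac F\zeta\,e^{2\eta\zeta}E_\zeta^{B_i}(t-2\eta).$$

Both series converge in $\mathcal G$. The correction in $f_i$ is supported in $[\eta,3\eta]$, where the first term equals $F$. It tends to zero as $\sigma\to\infty$, so $f_i\ge0$ for large $\sigma$.

By construction, $p_i=\partial_t(f_i-(-1)^iQ_ia_0)$ is supported in $[-\Lambda-3\eta,3\eta]$, and $\hat p_i$ vanishes on $\pm Z_i$. Lemma 5 supplies $a_i$, constant on each side of this interval, with $B_ia_i=f_i-(-1)^iQ_ia_0$. Then (21) is a transfer of duration $\Lambda+6\eta$.

To meet the amplitude bounds, multiply this transfer by a small constant and finish with Lemma 6. ∎

## IV. Evaluation of the Minimal Time

We now evaluate $\mathcal T$ in closed form in four scenarios. Fractions $p/q$ are in lowest terms.

**Theorem 5.** Under Assumption 1, the following hold as $\varepsilon\to0$.

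| Scenario | Condition | Behavior of $T^*(\varepsilon)$ |
|---|---|---|
| I | Common zero, the least being $z_*$ | $\sim L/z_*$ |
| II | $\kappa=p/q\ne1$, $p\equiv q\pmod4$ | $\sim\dfrac{2}{\max(\Omega_1,\Omega_2)}\,\dfrac L{(\log L)^2}$ |
| III | $\kappa=p/q$, $p\not\equiv q\pmod4$ | $\asymp\log L$ |
| IV | Almost every $\kappa$ | $\sim\dfrac{d\,(\log L)^2}{16\pi^2\sqrt{\Omega_1\Omega_2}}$ |

Moreover, $\Lambda=0$ in Scenarios II–IV.

**Proof.** We begin with two observations.

First, rational $\kappa\ne1$ gives no common zero. The root equation can be written as

$$e^{2\mathrm i\beta}=\mathcal M(e^{2\beta}),\qquad\mathcal M(X)=\frac{X+\mathrm i}{1+\mathrm iX}.$$

Suppose that $\beta_n=pt$ and $\beta_m=qt$, and put $X=e^{2t}>1$. Then $\mathcal M(X^p)^q=\mathcal M(X^q)^p$. The two sides differ as rational functions, since their zeros have multiplicities $q$ and $p$. So $X$ is algebraic. Then $X^{\mathrm i}=e^{2\mathrm it}$ is algebraic too, since its $p$th power is $\mathcal M(X^p)$. This contradicts the Gelfond–Schneider theorem [17]: every algebraic irrational power of an algebraic number other than $0,1$ is transcendental.

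Second, let $\|x\|$ denote the distance to the nearest integer, and put $\varrho_m=\|\kappa(m-\frac14)+\frac14\|$. By (8),

$$\kappa\beta_m-\beta_n=\pi\big[\kappa(m-\tfrac14)+\tfrac14-n\big]+\kappa\xi_m-\xi_n.\tag{33}$$

Each large $m$ with $\varrho_m$ below a small fixed threshold corresponds to one mixed gap. With $n$ the nearest integer in (33), its length is

$$(4\pi+o(1))\sqrt{\Omega_1\Omega_2}\;m\,|\kappa\beta_m-\beta_n|.\tag{34}$$

All other gaps of large index have $\gamma_j\asymp j$. For $\kappa=p/q$, the bracket in (33) equals $[p(4m-1)-q(4n-1)]/4q$, whose numerator is congruent to $q-p$ modulo 4.

*Scenario I*: Here $\mathcal T(L)=L/z_*+O(1)$, and Theorem 3 applies.

*Scenario II*: The integers $p,q$ are odd. The bracket vanishes exactly when $4m-1=qk$ and $4n-1=pk$, with $k\equiv-q\pmod4$. These $m$ form an arithmetic progression. For all other $m$, $\varrho_m\ge1/4q$.

Along the progression, $\xi_m$ and $\xi_n$ decay at different exponential rates. The corresponding gaps therefore have length

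$$\exp\big(-(b+o(1))\sqrt{z_j}\big),\qquad b^2=2/\max(\Omega_1,\Omega_2).$$

Both $T_n$ and $L_n$ are then $\exp((b+o(1))\sqrt{z_n})$, so $z_{N+1}\sim(\log L)^2/b^2$. In (12), the terms with $z_j\le(1-\eta)z_{N+1}$ total at most $L^{1-\eta/3}$ for large $L$. The others total at most $L/((1-\eta)z_{N+1})$. Together with (13), this gives $\mathcal T(L)\sim L/z_{N+1}$, and Theorem 3 applies.

*Scenario III*: Now $\varrho_m\ge1/4q$ for all $m$, so $\gamma_j\asymp j$. Thus $T_n\asymp\log n$, $L_n\asymp n^2$ and $\mathcal T(L)\asymp\log L$.

*Scenario IV*: Only countably many $\kappa$ give a common zero. We claim that, for almost every $\kappa$,

$$\sum_{m\le n}\frac1{m\varrho_m}\sim(\log n)^2.\tag{35}$$

We use two classical facts [18]. By a theorem of Khintchine, for almost every $\kappa$ any $n\ge2$ consecutive terms of any translate of $(m\kappa)$ have discrepancy $O(\log^2n/n)$ modulo one. By Koksma's inequality, the average of a function over these points differs from its integral by at most its variation times the discrepancy.

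Consider the block $2^k\le m<2^{k+1}$. The function equal to $1/\|x\|$ for $\|x\|\ge k^22^{-k}$, and to zero elsewhere, has integral $2k\log2+O(\log k)$ and variation $O(2^k/k^2)$. By partial summation, the terms of the block with $\varrho_m\ge k^22^{-k}$ contribute $2k(\log2)^2+O(\log k)$ to (35).

As $\kappa$ ranges over a bounded interval, $\varrho_m$ has a density bounded uniformly in $m$. The Borel–Cantelli lemma gives $\varrho_m\ge k^{-2}2^{-k}$ for all large $m$, almost everywhere. Let $Y_k$ be the contribution of the terms with $k^{-2}2^{-k}\le\varrho_m<k^22^{-k}$. Its integral in $\kappa$ is $O(\log k)$, so $\sum Y_k/k^{3/2}<\infty$ almost everywhere. Hence $\sum_{k\le K}Y_k=O(K^{3/2})$. Summing over the blocks proves (35).

The lower bound on $\varrho_m$ makes the terms $\xi_m,\xi_n$ in (33) negligible. Thus (34) and (35) give

$$T_n\sim\frac{d\,(\log n)^2}{4\pi^2\sqrt{\Omega_1\Omega_2}}.$$

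Since $cn^2\le L_n\le z_nT_n$, we have $\log L\sim2\log N$. The formula follows from $T_N\le\mathcal T(L)\le T_{N+1}$ and Theorem 3.

Finally, in Scenarios II–IV we have $\log(1/\gamma_j)\le C\sqrt{z_j}$, so $\Lambda=0$. ∎

The arms simulated in [4] are identical, with $EI=0.115\ \mathrm{N\,m^2}$, $\rho=0.054\ \mathrm{kg/m}$ and $l=0.2\ \mathrm m$. By Theorem 1, any motion of that model which builds up force from undeformed rest requires tension, even with the third input. With a preload, Scenario I applies with $z_*\approx408\ \mathrm s^{-1}$. Each factor $e$ in the force then costs, asymptotically, about $2.45$ ms.

## Conclusion

In the linear, undamped model with rigid contact and positive tip masses, root torques alone cannot start a grasp from zero preload. For a small preload, the minimal tightening time is governed by the gaps between the zeros of the two arms, through (11). Arms that share a zero are asymptotically the slowest. A force on the object permits a finite-time grasp from zero preload for almost every $\kappa$, but never for identical arms.

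The leading constant in Scenario III is not determined here. The constructed inputs are open-loop and use the exact parameters. The laws in Scenarios II–IV involve arbitrarily high zeros, so damping, shear deformation or contact compliance would require a separate analysis.
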